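\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\rem}{\par\smallskip\noindent\emph{Remark:} }
\newcommand{\pf}[1]{\par\medskip\noindent\emph{Proof of #1:} }
\newcommand{\done}{\hfill$\blacksquare$\par}

\title{A Short Proof of the Commutation and Realizability Conditions
for Bilinear-Linear Quantum Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James determined which
quantum stochastic differential equations (QSDEs) with affine coefficients
and one input field describe a two-level system driving harmonic
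oscillators. They also determined which of these QSDEs preserve the mixed
canonical commutation relations (CCRs), assuming that no oscillator variable
multiplies the noise in the oscillator equation. This paper gives a short,
self-contained proof of both theorems. The noise coefficients select a
reference cascade, and subtracting its drift leaves a homogeneous linear
problem whose solutions are Hamiltonian. No realizability theorem for either
subsystem is needed. A block structure left implicit in one original
statement is made explicit, and the output matrix in the other is corrected.
\end{abstract}

\section{Introduction}

A two-level atom whose output field feeds a cavity is one of the simplest
quantum networks with components of different kinds. The atom obeys a
bilinear QSDE and the cavity a linear one. In control design such equations
are chosen through their matrices, so one needs to decide from the matrices
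whether the CCRs survive and whether a physical cascade lies behind the
model.

The theory of cascades goes back to \cite{Car,Gar} and was put in network
form in \cite{GJ}. Matrix tests for physical realizability were found in
\cite{JNP} for oscillators and in \cite{D12,D13a,D16} for finite-level
systems. The mixed case is the subject of \cite{D13}, whose two main results
concern the preservation of CCRs (its Theorem~3) and the realizability of
cascades (its Theorem~6). The proofs there expand the It\^o differential of
the commutator in full and extract eight operator equations. They also rely
on a table of twelve commutator identities and on four earlier theorems
about the subsystems. The two-level theorems in turn require a series of
Levi-Civita and Kronecker product identities \cite{D12}. We know of no other
proof of the mixed results.

The purpose here is to prove both theorems, under the modelling assumptions
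of \cite{D13}, from basic quantum stochastic calculus alone. The saving
comes from one observation. Once the noise coefficients are fixed, the
conditions on the drift are linear equations with a complicated
inhomogeneous term, and the cascade with the same noise coefficients is a
particular solution. Subtracting it removes that term, so the dissipative
drift of the subsystems never has to be calculated. The same step shows
that a CCR-preserving QSDE of this class is the state equation of a cascade,
possibly with a constant force on the oscillators.

The strategy is borrowed from the theory of quantum flows of Evans and
Hudson \cite{EH,Hud,Par}. There the noise coefficients are derivations, and
two drifts with the same noise differ by a derivation. A related approach to
nonlinear oscillators appears in \cite{EWP}. Lemma~\ref{le:cascade} below is
the familiar cascade rule of \cite{Car,Gar,GJ}, and Lemma~\ref{le:persist}
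is an elementary form of the multiplicativity of quantum flows (see, e.g.,
\cite{BW}). Both are proved here. The contribution is the use of these ideas
to replace the calculations behind \cite{D13}.

Section~\ref{sec:systems} fixes the setting and Section~\ref{sec:algebra}
states three lemmas. The two theorems appear in Sections~\ref{sec:ccr}
and~\ref{sec:pr}, each followed by a comparison with its original wording.
Section~\ref{sec:end} concludes, and the appendix contains the proofs.

\section{Open Quantum Systems and Their Interconnection}\label{sec:systems}

\subsection{Notation}

The adjoint of an operator is $X^*$. For arrays of operators, $\#$ is the
entrywise adjoint, $T$ transposes the array, and $[x,x^T]=xx^T-(xx^T)^T$.
Put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \Theta=I_n\otimes J,\qquad
\Theta^-(\beta)=\begin{pmatrix}0&\beta_3&-\beta_2\\-\beta_3&0&\beta_1\\
\beta_2&-\beta_1&0\end{pmatrix},
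\]
and define $F\in\mathbb R^{9\times3}$ by $\vect\Theta^-(\beta)=F\beta$,
where $\vect$ stacks columns.

The system variables are $x=(x_1^T\;x_2^T)^T$. At time zero, $x_1$ lists the
$2n$ quadratures of $n$ oscillators and $x_2=(\sigma_1,\sigma_2,\sigma_3)^T$
lists the Pauli matrices. They act on the space $\mathcal D$ of
$\mathbb C^2$-valued Schwartz functions on $\mathbb R^n$, and satisfy the
\emph{mixed CCRs} and the Pauli product rule:
\begin{align}
[x,x^T]&=2i\Omega,\qquad \Omega=\diag\big(\Theta,\Theta^-(x_2)\big),
\label{eq:ccr}\\
x_2x_2^T&=I_3+i\Theta^-(x_2).\label{eq:pauli}
\end{align}
All algebraic calculations are made at time zero. There the identity and the
entries of $x$ are linearly independent, so coefficients may be compared. In
particular, for a constant matrix $M$,
\begin{equation}\label{eq:cancel}
M\Theta^-(x_2)=0\quad\Longrightarrow\quad M=0,
\end{equation}
because the columns of the matrices $\Theta^-(\beta)$, $\beta\in\mathbb R^3$,
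span $\mathbb R^3$.

\subsection{Open quantum systems}

Let $W$ and $W^\dagger$ be the annihilation and creation processes of one
boson field, with quadratures $\bar W_1=W+W^\dagger$ and
$\bar W_2=i(W^\dagger-W)$. The QSDEs of interest are
\begin{subequations}\label{eq:sys}
\begin{align}
dx&=f\,dt+g_1\,d\bar W_1+g_2\,d\bar W_2,\qquad
f=A_0+Ax,\quad g_k=\bar B_k+B_kx,\label{eq:state}\\
dy&=Cx\,dt+d\bar W,
\end{align}
\end{subequations}
with real constant matrices and $\bar W=(\bar W_1\;\bar W_2)^T$. Blocks
relative to $(x_1,x_2)$ are marked by appended indices, as in $A_{01}$,
$A_{12}$, $B_{k22}$ and $C=(C_1\;C_2)$. The rows of $C_j$ are $C_{j1}$ and
$C_{j2}$. We abbreviate
\[
b_k=\bar B_{k1},\qquad E_k=B_{k22},\qquad g=g_1+ig_2 .
\]
The noise term in \eqref{eq:state} is then $g\,dW^\dagger+g^\#dW$.

A coupling operator $L$ and a Hamiltonian $\Ham=\Ham^*$, both polynomial in
$x$, give the Heisenberg equation
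$dX=\Lin(X)\,dt+[X,L]\,dW^\dagger+[L^*,X]\,dW$ and the output
$dY=L\,dt+dW$, where
\begin{equation}\label{eq:lindblad}
\Lin(X)=-i[X,\Ham]+\tfrac12\big(L^*[X,L]+[L^*,X]L\big).
\end{equation}

\begin{definition}
The pair $(L,\Ham)$ \emph{generates} \eqref{eq:state} if $f=\Lin(x)$ and
$g=[x,L]$. It \emph{realizes} \eqref{eq:sys} if also
$Cx=\big(L+L^*,\;i(L^*-L)\big)^T$.
\end{definition}

The following standard facts \cite{HP,Par} are the only outside results
used. Equation \eqref{eq:state} has a unique solution on the span of the
vectors $u\otimes e(h)$, where $u\in\mathcal D$ and $e(h)$ is the
exponential vector of a continuous $h\in L^2[0,\infty)$. Products of two
entries of $x(t)$, understood as forms on this span, obey the quantum It\^o
formula
\begin{equation}\label{eq:ito}
d(xx^T)=(fx^T+xf^T+Q)\,dt+\sum_{k=1}^2(g_kx^T+xg_k^T)\,d\bar W_k,
\qquad Q=g^\#g^T .
\end{equation}
Thus the column $z$ listing $1$ and the entries of $x$ and $xx^T$ satisfies
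a linear QSDE with constant matrices,
\begin{equation}\label{eq:z}
dz=N_0z\,dt+N_1z\,dW^\dagger+N_2z\,dW .
\end{equation}
For any equation of this form, the matrix element $\zeta$ of $z$ between
$u\otimes e(h)$ and $u'\otimes e(h')$ solves the ordinary differential
equation $\dot\zeta=(N_0+\bar hN_1+h'N_2)\zeta$. Since $u,u',h,h'$ are
arbitrary, two facts follow.
\begin{itemize}
\item[(F1)] A solution of an equation of the form \eqref{eq:z} that starts
at zero remains zero.
\item[(F2)] If a linear combination of the entries of $z$ vanishes for all
$t$, then each coefficient of its differential vanishes at $t=0$.
\end{itemize}

\subsection{Linear and two-level open quantum systems}

The two subsystems are given by pairs
\begin{equation}\label{eq:pairs}
L_1=\Gamma_1x_1,\quad \Ham_1=x_1^TRx_1+r^Tx_1
\qquad\text{and}\qquad
L_2=\Gamma_2x_2,\quad \Ham_2=\alpha^Tx_2,
\end{equation}
with complex rows $\Gamma_j$ and real $R=R^T$, $r$, $\alpha$. The vector $r$
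represents a constant force; it is zero in \cite{D13}. By \eqref{eq:ccr},
\begin{align}
-i[x_1,\Ham_1]&=4\Theta Rx_1+2\Theta r,&
-i[x_2,\Ham_2]&=-2\Theta^-(\alpha)x_2,\label{eq:ham}\\
[x_1,L_1]&=2i\Theta\Gamma_1^T,&
[x_2,L_2]&=-2i\Theta^-(\Gamma_2^T)x_2.\label{eq:noise}
\end{align}
Let $\Lin_j$ be the map \eqref{eq:lindblad} for $(L_j,\Ham_j)$. Then
$\Lin_1(x_1)$ is affine in $x_1$ because $[x_1,L_1]$ is constant, and
$\Lin_2(x_2)$ is affine in $x_2$ by \eqref{eq:pauli}. Their coefficients are
real because $\Lin_j(X^*)=\Lin_j(X)^*$. The two pairs therefore realize
systems of the form
\begin{align}
dx_1&=(A_{01}+A_{11}x_1)\,dt+b_1\,d\bar W_1+b_2\,d\bar W_2,&
dy_1&=C_1x_1\,dt+d\bar W,\label{eq:osc}\\
dx_2&=(A_{02}+A_{22}x_2)\,dt+E_1x_2\,d\bar W_1+E_2x_2\,d\bar W_2,&
dy_2&=C_2x_2\,dt+d\bar W,\label{eq:two}
\end{align}
with $A_{01}=2\Theta r$.

\subsection{Cascades}

The \emph{cascade} of the pairs \eqref{eq:pairs} is their series product
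\cite{GJ},
\begin{equation}\label{eq:series}
L=L_1+L_2,\qquad
\Ham=\Ham_1+\Ham_2+\tfrac1{2i}(L_1^*L_2-L_2^*L_1).
\end{equation}
The sign is the one for which system~2 drives system~1, as in
\cite[Eq.~(23)]{D13}.

\section{Three Algebraic Lemmas}\label{sec:algebra}

The first lemma says that cascading amounts to replacing $d\bar W$ by $dy_2$
in \eqref{eq:osc}.

\begin{lemma}\label{le:cascade}
If the pairs \eqref{eq:pairs} realize \eqref{eq:osc} and \eqref{eq:two},
then their cascade realizes the system \eqref{eq:sys} with
\begin{equation}\label{eq:block}
A_0=\begin{pmatrix}A_{01}\\A_{02}\end{pmatrix},\quad
A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\quad
B_k=\begin{pmatrix}0&0\\0&E_k\end{pmatrix},\quad
\bar B_k=\begin{pmatrix}b_k\\0\end{pmatrix},
\end{equation}
where $A_{12}=b_1C_{21}+b_2C_{22}$, and with $C=(C_1\;C_2)$.
\end{lemma}

\begin{lemma}\label{le:persist}
If \eqref{eq:state} is generated by some pair $(L,\Ham)$, then
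\eqref{eq:ccr} and \eqref{eq:pauli} hold for all $t\ge0$.
\end{lemma}

The third lemma solves the homogeneous problem. For a real affine vector
field $v=v_0+Vx$, let
\[
\Delta(v)=V\Omega+\Omega V^T
-\diag\big(0,\;\Theta^-(v_{02}+V_{21}x_1+V_{22}x_2)\big).
\]
This is linear in $v$, and $2i\Delta(v)$ is the first-order change of
$[x,x^T]-2i\Omega$ when $x$ is moved in the direction $v$.

\begin{lemma}\label{le:inner}
If $\Delta(v)=0$, then
\begin{equation}\label{eq:hom}
V_{11}\Theta+\Theta V_{11}^T=0,\quad V_{22}+V_{22}^T=0,\quad
V_{12}=0,\quad V_{21}=0,\quad v_{02}=0 .
\end{equation}
If \eqref{eq:hom} holds, then $v=-i[x,\Ham_1+\Ham_2]$ for Hamiltonians as in
\eqref{eq:pairs}, with $R=-\frac14\Theta V_{11}$.
\end{lemma}

\section{Preservation of the Mixed CCRs}\label{sec:ccr}

\begin{theorem}\label{th:ccr}
Suppose that $B_{111}=B_{211}=0$, so that $x_1$ does not multiply the noise
in the equation for $x_1$. The following are equivalent.
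\begin{itemize}
\item[(i)] The solution of \eqref{eq:state} satisfies \eqref{eq:ccr} for all
$t\ge0$.
\item[(ii)] The matrices have the block form \eqref{eq:block} and satisfy
\begin{subequations}\label{eq:cond}
\begin{align}
A_{11}\Theta+\Theta A_{11}^T+b_1b_2^T-b_2b_1^T&=0,\label{eq:ca}\\
E_1+E_1^T=E_2+E_2^T&=0,\label{eq:cb}\\
E_1E_2^T-E_2E_1^T-\Theta^-(A_{02})&=0,\label{eq:cc}\\
A_{22}+A_{22}^T+E_1E_1^T+E_2E_2^T&=0,\label{eq:cd}\\
(I_3\otimes A_{12})F+E_1^T\otimes b_2-E_2^T\otimes b_1&=0.\label{eq:ce}
\end{align}
\end{subequations}
\item[(iii)] Equation \eqref{eq:state} is generated by the cascade of two
pairs \eqref{eq:pairs}, where $r$ may be nonzero.
\end{itemize}
\end{theorem}

The equivalence of (i) and (ii) is Theorem~3 of \cite{D13}. In the numbering
of that paper, \eqref{eq:ca} is the oscillator condition (13),
\eqref{eq:cb}--\eqref{eq:cd} are the two-level conditions (18), and
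\eqref{eq:ce} is the consistency condition (26).

\rem The hypothesis $B_{k11}=0$ is imposed in words just before Theorem~3 of
\cite{D13}, although the accompanying display carries the index $12$. It
cannot be dropped. For $n=1$, the equations
$dx_1=-\frac12x_1\,dt+Jx_1\,d\bar W_1$, $dx_2=0$ give the rotation
$x_1(t)=e^{J\bar W_1(t)}x_1(0)$, which preserves \eqref{eq:ccr} but violates
\eqref{eq:ca}. The restrictions $B_{k12}=0$ and $\bar B_{k2}=0$ are not
assumed here; they follow from (i).

\rem In \cite{D13} the block form \eqref{eq:block} is obtained in the proof
but omitted from the statement. It is needed for sufficiency: $dx_1=0$,
$dx_2=A_{21}x_1\,dt$ with $A_{21}\ne0$ satisfies \eqref{eq:cond} and does
not preserve \eqref{eq:ccr}.

\section{Physical Realizability of the Cascade}\label{sec:pr}

\begin{definition}
(See \cite[Definitions 3--5]{D13}.) Take $r=0$ in \eqref{eq:pairs}. System
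\eqref{eq:osc} or \eqref{eq:two} is \emph{physically realizable} if a pair
of the corresponding kind realizes it. System \eqref{eq:sys} is a
\emph{physically realizable cascade} if the cascade of two such pairs
realizes it.
\end{definition}

\begin{theorem}\label{th:pr}
System \eqref{eq:sys}, with $C=(C_1\;C_2)$, is a physically realizable
cascade if and only if
\begin{itemize}
\item[(i)] its matrices have the block form \eqref{eq:block} with $A_{01}=0$;
\item[(ii)] the linear system \eqref{eq:osc} is physically realizable;
\item[(iii)] the bilinear system \eqref{eq:two} is physically realizable,
and $A_{12}=b_1C_{21}+b_2C_{22}$.
\end{itemize}
\end{theorem}

\rem This is Theorem~6 of \cite{D13} with one correction. The output matrix
is printed there with a zero block in place of $C_2$. Since the output of
the cascade is $(L_1+L_2)\,dt+dW$, that block vanishes only when $L_2=0$.
The zero block is correct if the output is written relative to the field
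entering the oscillators, because $dy=C_1x_1\,dt+dy_2$.
\smallskip

The two theorems give Corollary~1 of \cite{D13} together with a converse.

\begin{corollary}\label{co}
Every physically realizable cascade preserves \eqref{eq:ccr}. Conversely,
suppose that \eqref{eq:state} preserves \eqref{eq:ccr}, with
$B_{111}=B_{211}=0$ and $A_{01}=0$. Then exactly one $C$ makes
\eqref{eq:sys} a physically realizable cascade, and it is determined by
\begin{equation}\label{eq:C}
(b_1\;b_2)=\Theta C_1^TJ,\qquad E_1=\Theta^-(C_{22}^T),\qquad
E_2=-\Theta^-(C_{21}^T).
\end{equation}
\end{corollary}

\section{Conclusions and Further Work}\label{sec:end}

Both characterizations in \cite{D13} follow from the cascade rule and a
comparison with one reference cascade. The comparison also shows that, when
$B_{111}=B_{211}=0$, cascades with a possible constant force are the only
equations \eqref{eq:state} that preserve the mixed CCRs. Without that
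hypothesis quadratic coupling operators enter, and their drift need not be
affine. Extending the matrix conditions to that case is a natural next step.

\appendix[Proofs of Results]

\pf{Lemma~\ref{le:cascade}}
Put $T_{jk}=L_j^*[X,L_k]+[L_k^*,X]L_j$ and insert \eqref{eq:series} in
\eqref{eq:lindblad}. The cross terms are $\frac12(T_{21}-T_{12})$ from the
Hamiltonian and $\frac12(T_{21}+T_{12})$ from the coupling. Hence
\[
\Lin(X)=\Lin_1(X)+\Lin_2(X)+L_2^*[X,L_1]+[L_1^*,X]L_2 .
\]
Operators of different subsystems commute, so $[x_j,L]=[x_j,L_j]$ and
$\Lin(x_2)=\Lin_2(x_2)$. Since $[x_1,L_1]=b_1+ib_2$,
\[
\Lin(x_1)-\Lin_1(x_1)=b_1(L_2+L_2^*)+b_2\,i(L_2^*-L_2)
=(b_1C_{21}+b_2C_{22})x_2 .
\]
Finally, $L=L_1+L_2$ gives $Cx=C_1x_1+C_2x_2$.\done

\pf{Lemma~\ref{le:persist}}
The linear maps $\delta_0=\Lin$, $\delta_1=[\,\cdot\,,L]$ and
$\delta_2=[L^*,\cdot\,]$ annihilate $1$ and send $x$ to $f$, $g$ and $g^\#$.
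The last two obey the Leibniz rule, and \eqref{eq:lindblad} gives
\[
\delta_0(XZ)=\delta_0(X)Z+X\delta_0(Z)+\delta_2(X)\delta_1(Z).
\]
These are the same product rules as in \eqref{eq:ito}, so
$N_\mu z(0)=\delta_\mu(z(0))$ in \eqref{eq:z}. Let the rows of $P$ be a
basis of the complex row vectors $p$ with $pz(0)=0$. Then
$PN_\mu z(0)=\delta_\mu(Pz(0))=0$, so $PN_\mu=M_\mu P$ for some matrices
$M_\mu$. Thus $Pz$ solves an equation of the form \eqref{eq:z} and starts at
zero. By (F1), every linear relation among the entries of $z(0)$ holds for
all $t$. This includes \eqref{eq:ccr} and \eqref{eq:pauli}.\done

\pf{Lemma~\ref{le:inner}}
The first block row of $\Delta(v)=0$ reads
\begin{equation}\label{eq:row}
V_{11}\Theta+\Theta V_{11}^T=0,\qquad
V_{12}\Theta^-(x_2)+\Theta V_{21}^T=0 .
\end{equation}
The constant term of the second equation gives $V_{21}=0$, and then
\eqref{eq:cancel} gives $V_{12}=0$. With $V_{22}=(m_{jk})$, the $(1,2)$
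entry of the lower diagonal block is
\[
(m_{11}+m_{22}-m_{33})\sigma_3-(m_{13}+m_{31})\sigma_1
-(m_{23}+m_{32})\sigma_2-(v_{02})_3=0 .
\]
This equation and its cyclic permutations give $v_{02}=0$ and
$V_{22}+V_{22}^T=0$, proving \eqref{eq:hom}.

Given \eqref{eq:hom}, the matrix $R=-\frac14\Theta V_{11}$ is symmetric, and
$V_{22}=-2\Theta^-(\alpha)$ for a real $\alpha$. Take
$r=-\frac12\Theta v_{01}$ and apply \eqref{eq:ham}, using
$\Theta^2=-I$.\done

\pf{Theorem~\ref{th:ccr}}
By \eqref{eq:ito} and (F2) applied to $[x,x^T]-2i\Omega$, statement (i)
implies
\begin{equation}\label{eq:structure}
\Delta(g_1)=\Delta(g_2)=0,\qquad 2i\Delta(f)+Q-Q^T=0 .
\end{equation}
Note that $Q=g^\#g^T$ depends only on the noise coefficients.

\smallskip
\emph{(iii) implies (i) and (ii).} Lemma~\ref{le:persist} gives (i), and
hence \eqref{eq:structure}. Lemma~\ref{le:cascade} gives \eqref{eq:block},
and \eqref{eq:noise} gives \eqref{eq:cb}. The first $2n$ entries of $g$ are
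scalars, so the first block row of $Q-Q^T$ is $2i(b_1g_2^T-b_2g_1^T)$. The
first block row of $\Delta(f)$ is given by the left sides of \eqref{eq:row}
with $V=A$. So \eqref{eq:structure} yields \eqref{eq:ca} and
\[
A_{12}\Theta^-(x_2)+b_1(E_2x_2)^T-b_2(E_1x_2)^T=0 .
\]
Stacking columns, with $\vect\big(b(Ex_2)^T\big)=(E\otimes b)x_2$ and
$E_k=-E_k^T$, turns this into \eqref{eq:ce}.

By Lemma~\ref{le:persist}, (F2) applies to \eqref{eq:pauli} as well. Compare
the constant terms in the drifts of its two sides, using \eqref{eq:ito} and
the fact that $x_2x_2^T$ has constant term $I_3$:
\[
A_{22}+A_{22}^T+(E_1-iE_2)(E_1+iE_2)^T=i\Theta^-(A_{02}).
\]
The imaginary and real parts are \eqref{eq:cc} and \eqref{eq:cd}.

\smallskip
\emph{Each of (i) and (ii) implies (iii).} In either case $g_1$ and $g_2$
satisfy \eqref{eq:hom}. Under (i) this follows from \eqref{eq:structure} and
Lemma~\ref{le:inner}, and under (ii) from \eqref{eq:block} and
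\eqref{eq:cb}. Lemma~\ref{le:inner} gives $g_k=-i[x,K_k]$, where $K_k$ is
linear in $x$ because $B_{k11}=0$. Then $L=K_2-iK_1$ has the form
$\Gamma_1x_1+\Gamma_2x_2$, and $[x,L]=g$.

Let $\tilde f$ be the drift of the cascade with these $\Gamma_1,\Gamma_2$
and with $\Ham_1=\Ham_2=0$. By Lemma~\ref{le:cascade}, this cascade
generates an equation of the form \eqref{eq:state}, whose noise coefficients
are the given $g_1,g_2$. By the first part of the proof, it satisfies (i)
and (ii). Set $v=f-\tilde f$ and subtract its equations from those of the
given QSDE. All terms built from the noise coefficients cancel.
\begin{itemize}
\item Under (i), \eqref{eq:structure} leaves $\Delta(v)=0$.
\item Under (ii), \eqref{eq:block} and \eqref{eq:cond} leave \eqref{eq:hom}.
Here \eqref{eq:ce} leaves $(I_3\otimes V_{12})F=0$, that is,
$V_{12}\Theta^-(x_2)=0$, and so $V_{12}=0$ by \eqref{eq:cancel}.
\end{itemize}
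In both cases Lemma~\ref{le:inner} gives $f=\tilde f-i[x,\Ham_1+\Ham_2]$ for
some Hamiltonians as in \eqref{eq:pairs}. By \eqref{eq:lindblad} and
\eqref{eq:series}, this is the drift of the cascade of $(L_1,\Ham_1)$ and
$(L_2,\Ham_2)$.\done

\pf{Theorem~\ref{th:pr}}
A pair $(L,\Ham)$ realizes at most one system \eqref{eq:sys}, by comparison
of coefficients. So if a cascade with $r=0$ realizes \eqref{eq:sys}, the
matrices are those that Lemma~\ref{le:cascade} builds from the systems
realized by its two pairs. This gives (i)--(iii). Conversely, (ii) and (iii)
supply pairs realizing \eqref{eq:osc} and \eqref{eq:two}. Their cascade
realizes the system in Lemma~\ref{le:cascade}, which by (i) and the formula
for $A_{12}$ is the given one.\done

\pf{Corollary~\ref{co}}
The first claim is contained in Lemma~\ref{le:persist}. For the converse,
Theorem~\ref{th:ccr} supplies a generating cascade, and $A_{01}=2\Theta r$
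forces $r=0$. Its coupling operator defines a suitable $C$. For any suitable
$C$ one has $\Gamma_j=\frac12(C_{j1}+iC_{j2})$, so the real and imaginary
parts of the coefficients in \eqref{eq:noise} give \eqref{eq:C}. These
equations determine $C$, since $\Theta$ and $J$ are invertible and
$\Theta^-$ is injective.\done

\end{document}
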